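# A critical-fractile rule for the Wasserstein distributionally robust newsvendor with a spectral risk measure

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Lee, Kim, and Moon (2021) solved the risk-neutral newsvendor model over a Wasserstein ball in closed form. They assumed that the underage cost is at least the overage cost and, for order $p>1$, that no observation is smaller than the radius. We remove both assumptions and extend the solution to spectral risk measures. For any order $p\in[1,\infty)$, closed support, reference distribution with a finite $p$th moment, and spectrum in the conjugate space $L^q$, the optimal orders are critical fractiles of a *virtual demand*. This demand is the isotonic regression of an explicit function, and its single parameter solves a one-dimensional convex problem. For the expected cost and the Conditional Value-at-Risk (CVaR), with $p>1$ and support $[0,\infty)$, we obtain a closed form for all costs and radii. On the real line, with $p>1$ and unequal costs, we prove that these are the only spectra for which the robust order is a nominal order plus a constant that does not depend on the reference distribution.

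**KEYWORDS** Newsvendor model; distributionally robust optimization; Wasserstein distance; spectral risk measure; isotonic regression

## 1. Introduction

A newsvendor who knows the demand distribution and minimizes expected cost orders its $b/(h+b)$ quantile, where $h$ and $b$ are the unit *overage* and *underage* costs. In practice the distribution is estimated, and the decision maker may give extra weight to large losses. *Distributionally robust optimization* (DRO) addresses both concerns by minimizing the largest risk over an *ambiguity set* of distributions. This study shows that the quantile rule survives when the ambiguity set is a Wasserstein ball and the risk measure is spectral, provided that the rule is applied to a transformed demand.

The robust newsvendor originates with the mean–variance model of Scarf (1958), which Li et al. (2025) extended to distortion risk measures. For a known distribution, Gotoh and Takano (2007) showed that the CVaR-optimal order averages two quantiles, and Fichtinger (2012) studied spectral risk measures. For Wasserstein balls, there are general duality theorems, convex reformulations, and algorithms (Blanchet & Murthy, 2019; Chen et al., 2026; Esfahani & Kuhn, 2018; Gao & Kleywegt, 2023), but explicit orders are known only in special cases.

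Our starting point is Theorem 3.7 of Lee et al. (2021). For the expected cost, support $[0,\infty)$, and $p>1$, it gives the robust order as the empirical critical fractile plus an explicit constant. It requires $b\ge h$ and observations no smaller than the radius, so that the support constraint is inactive. For CVaR with $p>1$, those authors gave a convex program but no closed form. Byeon (2025) solved a single-scenario model on the real line. The strongest extension known to us is that of Zhang et al. (2026), who allow arbitrary costs, reference distributions, and linear covariates, but retain the expected loss and use an unrestricted support.

A related literature evaluates worst-case risk measures of *linear* losses over Wasserstein balls (Bernard et al., 2024; Liu et al., 2026; Wozabal, 2014), in part through one-dimensional isotonic projections. Chu et al. (2024) give regularization formulas for CVaR over balls of order one. The newsvendor loss raises a further difficulty. It is large in both tails, and the adversary must divide the risk weights between them. We show that these divisions correspond to the upper sets of a partial order on *pairs* of quantile levels.

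Our contributions are as follows:

- For every $p\in[1,\infty)$, closed support, positive costs and radius, and spectrum in $L^q$, we reduce the robust model to a classical newsvendor model with one scalar parameter (Theorem 3.4). For $p>1$, we also characterize a worst-case distribution.
- For $p>1$, $b\ge h$, and support $[0,\infty)$ or $\mathbb R$, we express the virtual demand through one-dimensional concave envelopes (Theorem 3.6). The optimal orders are then nondecreasing in the radius.
- For the expected cost and CVaR, with $p>1$ and support $[0,\infty)$, we give a closed form for all costs and radii (Theorem 4.1). On $\mathbb R$, with $p>1$ and $b\ne h$, no other spectrum admits a constant correction to the nominal order (Theorem 4.2).

Section 2 sets up the model and its dual. Section 3 derives the critical-fractile rule, and Section 4 treats CVaR. Section 5 gives numerical examples, and Section 6 concludes.

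## 2. Distributionally robust optimization with a spectral risk measure

Throughout, $\Xi\subseteq\mathbb R$ is nonempty and closed, $h,b,\theta>0$, and $\tau:=b/(h+b)$. The order is $p\in[1,\infty)$, and $q\in(1,\infty]$ satisfies $1/p+1/q=1$. Let $\mathcal P_p(\Xi)$ be the set of distributions on $\Xi$ with a finite $p$th moment. The reference distribution $\nu\in\mathcal P_p(\Xi)$ has left-continuous quantile function $Q:(0,1)\to\Xi$. We write $|E|$ for the Lebesgue measure of a set $E\subseteq\mathbb R$.

**Definition 2.1. (Wasserstein ambiguity set).** Let $W_p(\mu,\nu)^p$ be the minimum of $\mathbb E|\xi-\zeta|^p$ over couplings of $\xi\sim\mu$ and $\zeta\sim\nu$. The ambiguity set is $\mathcal M:=\{\mu\in\mathcal P_p(\Xi):W_p(\mu,\nu)\le\theta\}$.

**Definition 2.2. (Spectral risk measure, Acerbi (2002)).** A *spectrum* is a nondecreasing, left-continuous function $\phi:(0,1)\to[0,\infty)$ with integral one. We always assume $\phi\in L^q$. The risk of a loss $L\in L^p$ is
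$$\rho(L):=\int_0^1\phi(r)F_L^{-1}(r)\,dr.$$

The spectrum $\mathbf 1_{(\beta,1)}/(1-\beta)$ gives $\mathrm{CVaR}_\beta$, and $\beta=0$ gives the expectation. With $\ell(x,\xi):=h(x-\xi)^++b(\xi-x)^+$, our model is
$$\min_{x\in\mathbb R}R(x),\qquad R(x):=\sup_{\mu\in\mathcal M}\rho_\mu\big(\ell(x,\xi)\big).\tag{1}$$
The constraint $x\ge0$ will hold automatically when $\Xi\subseteq[0,\infty)$. The *nominal* model is (1) with $\mathcal M$ replaced by $\{\nu\}$. By Hölder's inequality, the two objectives differ by at most $\theta\max\{h,b\}\|\phi\|_q$.

Let $G(z):=|\{r:\phi(r)\le z\}|$. For $t\in(0,1)$, we have $G(z)<t$ if and only if $z<\phi(t)$. By the Hardy–Littlewood rearrangement inequality, $\rho(L)$ is the maximum of $\mathbb E[ZL]$ over couplings with $Z\sim G$.

Call a joint law of $(S,\xi,\zeta)$ a *scenario* if $\zeta\sim\nu$, the law of $\xi$ is in $\mathcal P_p(\Xi)$, and
$$Z:=S^+/b+(-S)^+/h\sim G.\tag{2}$$
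We have $S(\xi-x)\le Z\ell(x,\xi)$, with equality if $S=bZ$ on $\{\xi\ge x\}$ and $S=-hZ$ elsewhere. Hence
$$R(x)=\sup\big\{\mathbb E[S(\xi-x)]:\ \text{scenarios with }\mathbb E|\xi-\zeta|^p\le\theta^p\big\}.\tag{3}$$

For $\lambda\ge0$, let $R_\lambda(x)$ be the supremum of $\mathbb E[S(\xi-x)-\lambda|\xi-\zeta|^p]$ over all scenarios. It is jointly convex in $(x,\lambda)$. Let $D$ be the set of $\lambda\ge0$ that meet the following requirements:

- If $p>1$ and $\Xi$ is unbounded, then $\lambda>0$.
- If $p=1$, then $\lambda\ge b\|\phi\|_\infty$ when $\Xi$ is unbounded above, and $\lambda\ge h\|\phi\|_\infty$ when $\Xi$ is unbounded below.

The next proof uses concavity in the transport budget, as in Zhang et al. (2022).

**Lemma 2.3. (Strong duality).** *For every $x$, $R(x)=\min_{\lambda\in D}\{\lambda\theta^p+R_\lambda(x)\}$.*

*Proof.* Let $V(c)$ be the supremum in (3) with budget $c\ge0$ in place of $\theta^p$. It is finite by Hölder's inequality and nondecreasing. It is concave because mixtures of scenarios are scenarios. Since $R_\lambda(x)=\sup_{c\ge0}\{V(c)-\lambda c\}$, we have $R(x)\le\lambda\theta^p+R_\lambda(x)$, with equality when $\lambda$ is a supergradient of $V$ at $\theta^p>0$.

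It remains to show that $R_\lambda\equiv\infty$ for $\lambda\notin D$. Suppose that the violated requirement arises because $\Xi$ is unbounded above. Take $S=bZ$, with $\xi=n\in\Xi$ on the event $\{bZ>\lambda\}$ and $\xi=\zeta$ elsewhere. This event has positive probability, so the objective diverges as $n\to\infty$. The other case is symmetric. □

For $\lambda\in D$, $\zeta\in\Xi$, and real $y$ with $-h\|\phi\|_\infty\le y\le b\|\phi\|_\infty$, define
$$H_\lambda(y,\zeta):=\max_{\xi\in\Xi}\{y\xi-\lambda|\xi-\zeta|^p\}.\tag{4}$$
Let $T_\lambda(y,\zeta)$ be the maximizer nearest to $\zeta$.

**Lemma 2.4.** *The map $T_\lambda$ is well defined, Borel, and nondecreasing in each argument. Moreover,*
$$H_\lambda(y,\zeta)=\int_0^yT_\lambda(y',\zeta)\,dy',\qquad |T_\lambda(y,\zeta)|\le|\zeta|+C(1+|y|^{q-1}),\tag{5}$$
*where $C$ does not depend on $(y,\zeta)$, and the term $|y|^{q-1}$ is omitted if $p=1$.*

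*Proof.* If $p=1$, then $T_\lambda$ equals $\zeta$ for $|y|\le\lambda$, $\max\Xi$ for $y>\lambda$, and $\min\Xi$ for $y<-\lambda$. The definition of $D$ ensures that these endpoints exist when needed. If $p>1$, maximizers exist by coercivity or compactness. Every maximizer satisfies $\lambda|\xi-\zeta|^p\le y(\xi-\zeta)$. These facts give the growth bound. They also show that $T_\lambda$ is the smallest maximizer for $y>0$, the largest for $y<0$, and $\zeta$ for $y=0$.

The objective in (4) has increasing differences in $(\xi,y)$ and in $(\xi,\zeta)$, so these selections are nondecreasing (Topkis, 1978). Limits of maximizers are maximizers, so $T_\lambda$ is left-continuous in $y>0$ and right-continuous in $y<0$. It is therefore jointly Borel. Finally, $T_\lambda(y,\zeta)$ is a subgradient of the convex function $H_\lambda(\cdot,\zeta)$, which vanishes at zero. □

Since $\xi=T_\lambda(S,\zeta)$ has a finite $p$th moment, we obtain
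$$R_\lambda(x)=\sup\big\{\mathbb E[H_\lambda(S,\zeta)-xS]:\ \zeta\sim\nu,\ S\text{ satisfies (2)}\big\}.\tag{6}$$

## 3. Spectral-risk newsvendor model

In this section, we evaluate (6) for all $x$ at once. We first treat a general support, and then simplify the result for $p>1$ and $b\ge h$ on $[0,\infty)$ and $\mathbb R$.

### 3.1. General support and order $p\ge1$

Define
$$\Omega:=\{(z,s,t):\ z>0,\ 0<s\le t<1,\ t-s=G(z)\},$$
with the completed measure $\mathbb P=dz\,ds=dz\,dt$. For fixed $t$, the coordinate $z$ ranges over $(0,\phi(t))$, so $\mathbb P$ is a probability measure. For fixed $s$, it ranges over $(0,\phi(1-s))$. For $\lambda\in D$, put
$$T^-_\lambda:=T_\lambda(-hz,Q(s)),\qquad T^+_\lambda:=T_\lambda(bz,Q(t)),\qquad M_\lambda:=\frac{hT^-_\lambda+bT^+_\lambda}{h+b}.\tag{7}$$
Thus $M_\lambda$ is the order that equalizes the overage cost at a lowered $s$-quantile and the underage cost at a raised $t$-quantile. All three functions are integrable, by (5), Hölder's inequality, and the identity $\mathbb E z^{q-1}=\frac1q\int_0^1\phi^q$ for $p>1$.

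A measurable set $A\subseteq\Omega$ is an *upper set* if, together with any point $(z,s,t)$, it contains every $(z',s',t')\in\Omega$ with $s'\ge s$ and $t'\ge t$. Upper sets are closed under countable unions and intersections. The next lemma is a form of the classical theory of isotonic regression (Barlow et al., 1972; Brunk, 1965). We prove it because $M_\lambda$ need not be square integrable.

**Lemma 3.1. (Isotonic regression).** *Let $M$ be integrable on $\Omega$, and let $f(x)$ be the supremum of $\mathbb E[(M-x)\mathbf 1_A]$ over upper sets $A$. There is an almost surely unique integrable function $Y$ such that, for every $x$:*

1. *$\{Y>x\}$ is a maximizer, and every maximizer $A$ satisfies $\{Y>x\}\subseteq A\subseteq\{Y\ge x\}$ almost surely;*
2. *$f(x)=\mathbb E(Y-x)^+$, and $\mathbb EY=\mathbb EM$.*

*If $M\le M'$, then the corresponding functions satisfy $Y\le Y'$ almost surely.*

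*Proof.* The deficit $e(A):=f(x)-\mathbb E[(M-x)\mathbf 1_A]$ is nonnegative, and $e(A\cup B)+e(A\cap B)=e(A)+e(B)$. Thus it is subadditive. If $e(A_n)\le2^{-n}$, then $\limsup_nA_n$ has deficit zero, so a maximizer exists.

Suppose that $M-x<M'-x'$, and let $A,A'$ be maximizers for $(M,x)$ and $(M',x')$. Comparing $A$ with $A\cap A'$, and $A'$ with $A\cup A'$, gives
$$\mathbb E[(M-x)\mathbf 1_{A\setminus A'}]\ge0\ge\mathbb E[(M'-x')\mathbf 1_{A\setminus A'}].$$
Hence $A\subseteq A'$ almost surely.

Choose a maximizer $A_x$ for each rational $x$, and set $Y(\omega):=\sup\{x\in\mathbb Q:\omega\in A_x\}$. The set $\{Y>x\}$ is the almost surely increasing union of the sets $A_{x'}$ as $x'\downarrow x$. It is a maximizer because $f$ is 1-Lipschitz. The comparison above gives the rest of part 1, uniqueness, and the last assertion.

By part 1, $-\mathbb P(Y>x)$ is a subgradient of the convex function $f$. Also,
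$$0\le f(x)\le\mathbb E(M-x)^+,\qquad 0\le f(x)+x-\mathbb EM\le\mathbb E(x-M)^+.$$
Integrating the subgradient from $+\infty$ and from $-\infty$ yields $f(x)=\mathbb E(Y-x)^+$ and $f(x)+x-\mathbb EM=\mathbb E(x-Y)^+$. This proves integrability and part 2. □

**Definition 3.2. (Virtual demand).** The *virtual demand* $Y_\lambda$ is the function that Lemma 3.1 associates with $M_\lambda$. It does not depend on the order $x$.

**Proposition 3.3.** *For every $\lambda\in D$ and $x\in\mathbb R$,*
$$R_\lambda(x)=h(x-\mathbb ET^-_\lambda)+(h+b)\,\mathbb E(Y_\lambda-x)^+.\tag{8}$$

*Proof.* We suppress $\lambda$ in $H$, $T$, and $M$. First, we bound the objective of (6) in terms of an upper set. Given $(S,\zeta)$, let
$$u(z):=\Pr(S<-hz),\qquad v(z):=\Pr(S>bz).$$
Both functions are nonincreasing, and $u+v=1-G$ by (2). From (5),
$$H(S,\zeta)-xS=\int_0^\infty\Big[\mathbf 1_{\{S>bz\}}\,b\big(T(bz,\zeta)-x\big)+\mathbf 1_{\{S<-hz\}}\,h\big(x-T(-hz,\zeta)\big)\Big]dz.$$
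The map $T$ is nondecreasing in $\zeta$. Given their probabilities, the two events therefore contribute most when they are the upper and the lower tail of $\zeta$, respectively. By Fubini's theorem,
$$\mathbb E[H(S,\zeta)-xS]\le\int_0^\infty\!\Big[\int_{1-v(z)}^1\!b\big(T(bz,Q(t))-x\big)dt+\int_0^{u(z)}\!h\big(x-T(-hz,Q(s))\big)ds\Big]dz.\tag{9}$$
Let $A:=\{s>u(z)\}=\{t>1-v(z)\}\subseteq\Omega$. The right side of (9) equals
$$\mathbb E\big[\mathbf 1_Ab(T^+-x)+\mathbf 1_{A^c}h(x-T^-)\big]=h(x-\mathbb ET^-)+(h+b)\,\mathbb E[(M-x)\mathbf 1_A].\tag{10}$$
To see that $A$ is an upper set, let $(z,s,t)\in A$, $s'\ge s$, and $t'\ge t$. If $z'\ge z$, then $s'>u(z)\ge u(z')$. If $z'<z$, then $t'>1-v(z)\ge1-v(z')$. In both cases $(z',s',t')\in A$.

Second, we show that (10) is attained for every upper set $A$. For fixed $z$, the section of $A$ is an upper subinterval of $(0,1-G(z))$ in the variable $s$. Let $v(z)$ be its length, and put $u:=1-G-v$. These functions are nonincreasing. Indeed, let $z<z'$.

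- If $u(z)<s<u(z')$, then the point with coordinates $(z,s)$ lies in $A$, and the point with coordinates $(z',s)$ lies in $\Omega\setminus A$. The latter has at least as large a value of $t$, which is impossible.
- If $v(z)<1-t<v(z')$, then the point with coordinates $(z',t)$ lies in $A$, and the point with coordinates $(z,t)$ lies in $\Omega\setminus A$. The latter has at least as large a value of $s$, which is also impossible.

For $r$ uniform on $(0,1)$, set $\zeta:=Q(r)$ and
$$S_A(r):=b\,|\{z>0:v(z)>1-r\}|-h\,|\{z>0:u(z)>r\}|.\tag{11}$$
Monotonicity gives $u(z)+v(z')\le1$ for all $z,z'$, so at most one term of (11) is nonzero. At every common continuity point $z$ of $u$ and $v$,
$$\{S_A>bz\}=(1-v(z),1),\qquad\{S_A<-hz\}=(0,u(z)).$$
Hence $S_A$ satisfies (2), and (9) is an equality. Thus $R_\lambda(x)$ is the maximum of (10) over upper sets, and Lemma 3.1 gives (8). □

We can now state the main result. A $\tau$-quantile of $Y$ is any $x$ with $\mathbb P(Y<x)\le\tau\le\mathbb P(Y\le x)$.

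**Theorem 3.4. (Critical-fractile rule).** *Let $\Xi\subseteq\mathbb R$ be closed, $p\in[1,\infty)$, $\nu\in\mathcal P_p(\Xi)$, and $h,b,\theta>0$, and let $\phi\in L^q$ be a spectrum. Then, for every $x$,*
$$R(x)=\min_{\lambda\in D}\Big\{\lambda\theta^p+\frac{hb}{h+b}\,\mathbb E[T^+_\lambda-T^-_\lambda]+\mathbb E\,\ell(x,Y_\lambda)\Big\}.\tag{12}$$
*The function*
$$\Psi(\lambda):=\lambda\theta^p+h\big(\mathrm{CVaR}_\tau(Y_\lambda)-\mathbb ET^-_\lambda\big)\tag{13}$$
*is convex on $D$ and attains its minimum, which is the optimal cost of (1). An order is optimal if and only if it is a $\tau$-quantile of $Y_{\lambda^*}$ for some minimizer $\lambda^*$ of $\Psi$. All optimal orders lie in the convex hull of $\Xi$.*

*Proof.* We have $\ell(x,Y)=h(x-Y)+(h+b)(Y-x)^+$. Also $\mathbb EY_\lambda=\mathbb EM_\lambda$, so $\mathbb EY_\lambda-\mathbb ET^-_\lambda=\tau\,\mathbb E[T^+_\lambda-T^-_\lambda]$. Therefore (12) follows from Lemma 2.3 and (8).

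The minimum over $x$ of $x+\mathbb E(Y-x)^+/(1-\tau)$ is $\mathrm{CVaR}_\tau(Y)$, and the minimizers are the $\tau$-quantiles (Rockafellar & Uryasev, 2000). Since $h+b=h/(1-\tau)$, equation (8) gives $\Psi(\lambda)=\min_x\{\lambda\theta^p+R_\lambda(x)\}$. This is a partial minimum of a jointly convex function, so it is convex.

The function $R$ is finite and convex. It is coercive because $R(x)\ge\mathbb E_\nu\ell(x,\zeta)$. Hence it has a minimizer. By Lemma 2.3, its minimizers are exactly the first coordinates of the joint minimizers of $\lambda\theta^p+R_\lambda(x)$. This proves attainment and the characterization.

Finally, $M_\lambda$ takes values in the convex hull of $\Xi$, which is a closed interval. Comparison with constants in Lemma 3.1 shows that $Y_\lambda$ does too. □

**Remark 1. (Data-driven form).** Let $\nu$ be the empirical distribution of $\hat\xi^1\le\dots\le\hat\xi^N$. Suppose that $\phi=w_k$ on $((k-1)/N,k/N]$, and set $w_0:=0$. Then $\Omega$ splits into cells $(i,j)=(\lceil Ns\rceil,\lceil Nt\rceil)$. With $k=j-i$, the cell has probability $(w_{k+1}-w_k)/N$. If this is positive, the average of $M_\lambda$ on the cell is
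$$M_{ij}=\frac{\big[H_\lambda(bz,\hat\xi^j)-H_\lambda(-hz,\hat\xi^i)\big]_{z=w_k}^{z=w_{k+1}}}{(h+b)(w_{k+1}-w_k)}.$$
Membership in an upper set depends only on $(s,t)$. For each fixed fractional part of $Ns$, an upper set induces an upper set of cells. Unions of cells therefore suffice in Lemma 3.1, and $Y_\lambda$ is the ordinary weighted isotonic regression of the triangular array $(M_{ij})_{i\le j}$.

**Remark 2.** If $p=1$, $\Xi=[0,\infty)$, and $b\ge h$, then $T_\lambda(y,\zeta)=\zeta$ for all $\lambda\in D$, and $\lambda^*=b\|\phi\|_\infty$. The optimal orders do not depend on $\theta$, in agreement with Theorems 3.2 and 4.3 of Lee et al. (2021).

The virtual demand also describes the adversary's choice.

**Proposition 3.5. (Worst-case distribution for $p>1$).** *Let $p>1$, let $\lambda^*$ minimize $\Psi$, and let $x^*$ be a $\tau$-quantile of $Y_{\lambda^*}$. There are an upper set $A$ and a distribution $\mu^*\in\mathcal M$, with quantile function $X$, such that:*

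1. *$(x^*,\mu^*)$ is a saddle point of (1);*
2. *$\mathbb P(A)=1-\tau$, and $\{Y_{\lambda^*}>x^*\}\subseteq A\subseteq\{Y_{\lambda^*}\ge x^*\}$ almost surely;*
3. *$X(r)$ attains the maximum defining $H_{\lambda^*}(S_A(r),Q(r))$ for almost every $r$.*

*In particular, if $\Xi$ is an interval and $\lambda^*>0$, then $X=T_{\lambda^*}(S_A,Q)$ almost everywhere.*

*Proof.* The scenarios that are feasible in (3) form a convex, tight, weakly closed set. Over this set, $|S|^q$ is uniformly integrable by (2), and $\xi$ is bounded in $L^p$ with $p>1$. Hence $S(\xi-x)$ is uniformly integrable. Its expectation is thus weakly continuous and affine in the scenario, and affine in $x$.

By the minimax theorem (Sion, 1958), some feasible scenario satisfies $\inf_x\mathbb E[S(\xi-x)]=R(x^*)$. This forces $\mathbb ES=0$. Replace $(S,\xi,\zeta)$ by their quantile functions $(S,X,Q)$ on $(0,1)$. This does not decrease $\mathbb E[S\xi]$ or increase the transport cost. Thus the law $\mu^*$ of $X$ lies in $\mathcal M$, and $\rho(\ell(x,X))\ge\mathbb E[S(X-x)]\ge R(x^*)$ for every $x$. This proves part 1.

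Next,
$$\begin{aligned}R(x^*)&\le\lambda^*\theta^p+\mathbb E\big[S(X-x^*)-\lambda^*|X-Q|^p\big]\\&\le\lambda^*\theta^p+\mathbb E[H_{\lambda^*}(S,Q)-x^*S]\le\lambda^*\theta^p+R_{\lambda^*}(x^*)=R(x^*).\end{aligned}$$
All these inequalities are equalities. Hence $X$ attains (4) almost everywhere, and the upper set $A$ built from $S$ maximizes (10). Also $S=S_A$ almost everywhere, since both are nondecreasing and have the same law. This proves part 3. Part 2 follows from Lemma 3.1 and $0=\mathbb ES=b\,\mathbb P(A)-h\,\mathbb P(A^c)$. The final assertion follows from strict concavity in (4). □

### 3.2. Wasserstein order $p>1$ with $b\ge h$

Let $p>1$, $b\ge h$, and $\Xi=[0,\infty)$ or $\mathbb R$. We impose no relation between the data and the radius. With $\delta:=(\lambda p)^{1-q}$,
$$T_\lambda(y,\zeta)=\max\{\zeta+\delta\,\mathrm{sgn}(y)|y|^{q-1},\ \inf\Xi\}.$$
Thus $M_\lambda$ is the restriction to $\Omega$ of
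$$m(z,s,t):=\frac{bQ(t)+\max\big\{hQ(s)+\delta(b^q-h^q)z^{q-1},\ h\inf\Xi+\delta b^qz^{q-1}\big\}}{h+b}.\tag{14}$$
Because $b\ge h$, this function is nondecreasing in each of $z,s,t$, and $\delta$. Put $m_t(z):=m(z,t-G(z),t)$ for $0<z<\phi(t)$. This function is integrable for almost every $t$, but need not be monotone in $z$. The next theorem shows that it suffices to *iron* it, in the sense of Myerson (1981), separately for each $t$.

**Theorem 3.6.** *Let $p>1$, $b\ge h$, and $\Xi=[0,\infty)$ or $\mathbb R$. Almost surely, $Y_\lambda(z,s,t)$ is the right derivative at $z$ of the least concave majorant of*
$$c\mapsto\int_0^cm_t(w)\,dw,\qquad 0\le c\le\phi(t).$$
*The smallest and the largest optimal orders of (1) are nondecreasing in $\theta$.*

*Proof.* Discard the null set of $t$ for which $m_t$ is not integrable. Fix $x$, and let $c(t)$ be the smallest maximizer of $\int_0^c(m_t-x)$ over $[0,\phi(t)]$. The stated derivative exceeds $x$ exactly on $B:=\{z<c(t)\}$. By Lemma 3.1, it suffices to show that $B$ agrees almost surely with a maximizing upper set.

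First, $c$ is nondecreasing, so $B$ is measurable. Indeed, if $t<t'$ and $c(t')<c(t)$, then $m_t\le m_{t'}$ gives the contradiction
$$0<\int_{c(t')}^{c(t)}(m_t-x)\le\int_{c(t')}^{c(t)}(m_{t'}-x)\le0.$$

Second, the section of any upper set at fixed $t$ is an initial interval in $z$. Hence no upper set has a larger value of $\mathbb E[(M_\lambda-x)\mathbf 1_A]$ than $B$.

Third, suppose that $(z,s,t)\in B$ and that $(z',s',t')\in\Omega$ satisfies $s'\ge s$, $t'\ge t$, and $z'>c(t')$. By the definition of $c$, there are $w\in(z,c(t))$ and $w'\in(c(t'),z')$ with $m_t(w)>x\ge m_{t'}(w')$. However, $w<w'$, $t\le t'$, and
$$t-G(w)\le s\le s'\le t'-G(w').$$
Monotonicity of (14) gives $m_t(w)\le m_{t'}(w')$, a contradiction. The upper set generated by $B$ therefore lies in $\{z\le c(t)\}$, apart from the discarded set, and differs from $B$ by a null set. This proves the formula.

For the last assertion, let $\lambda$ and $\lambda'$ minimize $\Psi$ for radii $\theta<\theta'$. Adding the two optimality inequalities gives $\lambda\ge\lambda'$. Then $M_\lambda\le M_{\lambda'}$ by (14), and $Y_\lambda\le Y_{\lambda'}$ by Lemma 3.1. Both endpoints of their intervals of $\tau$-quantiles are ordered in the same way. Since this holds for every such pair $\lambda,\lambda'$, Theorem 3.4 completes the proof. □

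## 4. CVaR newsvendor model

### 4.1. Closed-form solution

Let $\rho=\mathrm{CVaR}_\beta$ with $\beta\in[0,1)$, and define
$$s^*:=\frac{b(1-\beta)}{h+b},\qquad t^*:=\frac{b+h\beta}{h+b},\qquad\kappa:=(1-\beta)\lambda.$$
On $\Omega$, the coordinates $z$ and $s$ are independent and uniform on $(0,1/(1-\beta))$ and $(0,1-\beta)$, and $t=s+\beta$. Upper sets are upper intervals in $s$. The average of $M_\lambda$ over $z$ is nondecreasing in $s$, so it equals $Y_\lambda$. By (5) and (13),
$$Y_\lambda=\frac{H_\kappa(b,Q(s+\beta))-H_\kappa(-h,Q(s))}{h+b},\tag{15}$$
$$(1-\beta)\Psi(\lambda)=\kappa\theta^p+\int_0^{s^*}H_\kappa(-h,Q(r))\,dr+\int_{t^*}^1H_\kappa(b,Q(r))\,dr.\tag{16}$$
Here $H_\kappa$ is given by formula (4), so that $H_\kappa(y,\zeta)=(1-\beta)H_\lambda(y/(1-\beta),\zeta)$.

For every closed support and every $p\ge1$, an optimal order is obtained by minimizing (16) and evaluating (15) at $s=s^*$. On the half-line with $p>1$, this minimization can be done explicitly.

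**Theorem 4.1.** *Let $p>1$, $\Xi=[0,\infty)$, $\rho=\mathrm{CVaR}_\beta$ with $\beta\in[0,1)$, and $h,b,\theta>0$. Define $\eta>0$ by*
$$\eta^p:=\max_{0\le a\le s^*}\frac{\theta^p-\int_0^aQ(r)^p\,dr}{(s^*-a)h^q+(1-t^*)b^q}.\tag{17}$$
*An optimal order is*
$$x^*=\frac{1}{h+b}\times\begin{cases}hQ(s^*)+bQ(t^*)+\dfrac{\eta(b^q-h^q)}q,&\text{if }Q(s^*)\ge\eta h^{q-1},\\[3mm]\dfrac{Q(s^*)^p}{p\,\eta^{p-1}}+bQ(t^*)+\dfrac{\eta b^q}q,&\text{otherwise.}\end{cases}\tag{18}$$
*A worst-case quantile function $X$ equals $(Q-\eta h^{q-1})^+$ on $(0,s^*]$, $Q$ on $(s^*,t^*]$, and $Q+\eta b^{q-1}$ on $(t^*,1)$. The optimal cost is*
$$\frac1{1-\beta}\Big(b\int_{t^*}^1X(r)\,dr-h\int_0^{s^*}X(r)\,dr\Big).$$
*For an empirical distribution of $N$ points, the maximum in (17) is attained at $s^*$ or at a multiple of $1/N$.*

*Proof.* Parametrize $\kappa>0$ by $\eta=(\kappa p)^{1-q}$. The unique maximizers in (4) for the slopes $b$ and $-h$ are $\zeta+\eta b^{q-1}$ and $(\zeta-\eta h^{q-1})^+$. Hence
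$$H_\kappa(b,\zeta)=b\zeta+\frac{\eta b^q}q,\qquad H_\kappa(-h,\zeta)=\begin{cases}-h\zeta+\eta h^q/q,&\zeta\ge\eta h^{q-1},\\-\zeta^p/(p\eta^{p-1}),&\zeta<\eta h^{q-1}.\end{cases}$$
The derivative of $H_\kappa$ in $\kappa$ is minus the $p$th power of the displacement, which is bounded in $\zeta$. Thus the convex function (16) is minimized exactly when
$$\theta^p=\int_0^{s^*}\min\{Q(r)^p,\eta^ph^q\}\,dr+(1-t^*)b^q\eta^p.\tag{19}$$
The right side increases continuously and strictly from $0$ to $\infty$ with $\eta$. Since $Q$ is nonnegative and nondecreasing, it equals
$$\min_{0\le a\le s^*}\Big\{\int_0^aQ(r)^p\,dr+\eta^p\big[(s^*-a)h^q+(1-t^*)b^q\big]\Big\}.$$
This is at least $\theta^p$ if and only if $\eta^p$ is at least every ratio in (17). Therefore (17) is the unique solution of (19).

Evaluating (15) at $s^*$ gives (18). In Proposition 3.5, the condition $\mathbb P(A)=1-\tau$ forces $A=\{s>s^*\}$ almost surely, which gives $X$. Substituting (19) into (16) cancels the transport terms and gives the optimal cost. For empirical data, the ratio in (17) is linear-fractional, hence monotone, between consecutive multiples of $1/N$. □

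**Remark 3. (Inactive support constraint).** Let $\Lambda:=(hb^q+bh^q)/(h+b)$ and $\eta_0:=\theta((1-\beta)\Lambda)^{-1/p}$. If $Q(0+)\ge\eta_0h^{q-1}$, then $\eta=\eta_0$ and
$$x^*=\frac{hQ(s^*)+bQ(t^*)}{h+b}+\frac{\theta\,(b^q-h^q)}{q(h+b)\big((1-\beta)\Lambda\big)^{1/p}}.\tag{20}$$
Letting $\theta\downarrow0$ shows that the first term is a nominal optimal order, as found by Gotoh and Takano (2007). The optimal cost exceeds the nominal one by $\theta\Lambda^{1/q}(1-\beta)^{-1/p}$. On $\Xi=\mathbb R$, the same proof without truncation gives these formulas for every $\nu$.

For $\beta=0$, the conditions $b\ge h$ and $Q(0+)\ge\theta$ imply $Q(0+)\ge\eta_0h^{q-1}$, and (20) becomes Theorem 3.7 of Lee et al. (2021). On $\mathbb R$, the case $\beta=0$ gives the intercept correction of Zhang et al. (2026).

**Remark 4. (Reversal for $b<h$).** Differentiating (18) gives
$$q(h+b)\frac{dx^*}{d\eta}=b^q-\min\big\{h^q,(Q(s^*)/\eta)^p\big\}.$$
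Suppose that $b<h$ and $Q(s^*)>0$. As the radius grows, the order (18) first decreases. It reaches its minimum $\tau\,(Q(s^*)+Q(t^*))$ at $\eta=Q(s^*)b^{1-q}$, and then increases without bound. In contrast, the unrestricted order (20) tends to $-\infty$.

### 4.2. Risk measures with a constant correction

Formula (20) adds a constant to a nominal order. Zhang et al. (2026) characterized the *losses* for which the robust expected cost has such an additive form. We answer the corresponding question for *risk measures*. The answer explains why a general spectrum calls for a rule of a different kind.

**Theorem 4.2.** *Let $\Xi=\mathbb R$, $p>1$, $b\ne h$, and $\theta>0$, and let $\phi\in L^q$ be a spectrum. The following are equivalent.*

1. *$\rho=\mathrm{CVaR}_\beta$ for some $\beta\in[0,1)$.*
2. *The difference between the robust and nominal optimal costs is the same for all $\nu\in\mathcal P_p(\mathbb R)$.*
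3. *There is a constant $k$ such that, for every $\nu\in\mathcal P_p(\mathbb R)$, some nominal optimal order plus $k$ is optimal for (1).*

*If statement 1 fails, then statements 2 and 3 already fail among three-point distributions.*

*Proof.* Statement 1 implies the others by Remark 3. Suppose that it fails. Reflection exchanges $h$ and $b$, so we may assume $b>h$.

Let $\Phi(r):=\int_0^r\phi$. Since $\phi$ takes more than one positive value, it has a continuity point $r_0$ such that $0<\Phi(r_0)<\tau$ and $\phi$ is not constant on $(r_0,1)$. Choose any $r_0<r_1<r_2<1$ with
$$\Phi(r_2)-\Phi(r_1)=\tau-\Phi(r_0).\tag{21}$$
Fix $\bar\delta>\theta\,(h^q\int_0^1\phi^q)^{-1/p}$ and $K>\bar\delta(b^q-h^q)\phi(r_2)^{q-1}$. With $a:=r_2-r_1$, let $\nu$ put masses $a$, $r_1$, and $1-r_2$ at $-K/h$, $0$, and $2K/b$.

First, we solve the nominal model. Near $x=0$, its objective is
$$(1-\Phi(r_2))(2K-bx)+(\Phi(r_2)-\Phi(r_1))(K+hx)+\Phi(r_1)\ell(x,0).$$
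By (21), the left slope is $-(h+b)\Phi(r_0)<0$, and the right slope is $(h+b)(\Phi(r_1)-\Phi(r_0))>0$. By convexity, the unique nominal order is $0$.

Second, we compute the virtual demand for $\delta=(\lambda p)^{1-q}<\bar\delta$. With $\varepsilon:=\delta(b^q-h^q)$, formula (14) reads $(h+b)m=hQ(s)+bQ(t)+\varepsilon z^{q-1}$. There are three regions:

- If $t>r_2$, then $(h+b)m\ge K$.
- If $a<t\le r_2$ and $z<\phi(t-a)$, then $s>a$ and $(h+b)m=\varepsilon z^{q-1}$.
- Elsewhere $s\le a$ and $t\le r_2$, so $(h+b)m\le-K+\varepsilon\phi(r_2)^{q-1}<0$.

By Theorem 3.6, $(h+b)Y_\lambda$ is at least $K$ on the first region and negative on the third. On the second region, it equals $\varepsilon\phi(t-a)^{q-1}/q<K$. Consider
$$A:=\{t>r_2\}\cup\{a+r_0<t\le r_2,\ z<\phi(t-a)\},\qquad x_\delta:=\frac{\varepsilon\,\phi(r_0)^{q-1}}{q(h+b)}.$$
By (21), $\mathbb P(A)=1-\tau$. Also, $Y_\lambda\ge x_\delta$ on $A$ and $Y_\lambda\le x_\delta$ off $A$. Since $\phi$ is positive and continuous at $r_0$, the unique $\tau$-quantile is $x_\delta$.

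Third, we minimize $\Psi$. Ironing preserves the integral over each $t$-section of $A$, so $h\,\mathrm{CVaR}_\tau(Y_\lambda)=(h+b)\mathbb E[M_\lambda\mathbf 1_A]$. Integrating $z^{q-1}$ in (13) gives
$$\Psi(\lambda)=C+\lambda\theta^p+\frac{\delta\,\Gamma}q,\qquad\Gamma:=h^q\int_0^1\phi^q+(b^q-h^q)\Big(\int_{r_0}^1\phi^q-\int_{r_1}^{r_2}\phi^q\Big),$$
where $C$ depends on neither $\lambda$ nor $\theta$. This expression has a strict minimum at $\delta=\theta\Gamma^{-1/p}<\bar\delta$. By convexity, that point gives the unique global minimizer of $\Psi$. The unique robust order and the optimal cost are therefore
$$\frac{\theta(b^q-h^q)\phi(r_0)^{q-1}}{q(h+b)\,\Gamma^{1/p}}\qquad\text{and}\qquad C+\theta\,\Gamma^{1/q}.$$
These formulas also hold for all smaller radii, so $C$ is the nominal optimal cost.

It remains to show that $\Gamma$ varies with $(r_1,r_2)$. Let $g:=(\phi\circ\Phi^{-1})^{q-1}$, which is nondecreasing and nonconstant on $(\Phi(r_0),1)$. With $L:=\tau-\Phi(r_0)$ and $y:=\Phi(r_1)$,
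$$\int_{r_1}^{r_2}\phi^q=\int_y^{y+L}g,$$
and $y$ can be any point of $(\Phi(r_0),1-L)$. If this integral were constant in $y$, then $g(y)=g(y+L)$ for almost every such $y$. By monotonicity, $g$ would be constant on each corresponding interval $(y,y+L)$. These intervals cover $(\Phi(r_0),1)$, so $g$ would be constant there, a contradiction. Thus statements 2 and 3 both fail. □

## 5. Numerical examples

The examples below use $p=2$ and can be checked by hand.

### 5.1. Comparison with published CVaR solutions

For $p=2$, the correction in (20) is $\theta(b-h)/\big(2\sqrt{(1-\beta)hb}\big)$. With $h=\theta=1$, $\beta=0.9$, and $b=3,9,19$, it equals $1.826$, $4.216$, and $6.529$. Tables 2 and 3 of Lee et al. (2021) report orders for $p=1$, which are nominal orders, and numerically computed orders for $p=2$. For $N=50$, their differences are $1.83$, $4.21$, and $6.53$. These agree with (20) up to the rounding of the entries.

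### 5.2. Effect of the support constraint

Let $\nu$ be concentrated at $100$, with $h=9$, $b=1$, and $\beta=0$. On $\mathbb R$, the order is $100-4\theta/3$. On $[0,\infty)$, this remains valid for $\theta\le100/3$. For larger radii, Theorem 4.1 gives
$$x^*=10+\frac\eta{20}+\frac{500}\eta,\qquad\eta^2=\frac{\theta^2-1000}{0.9}.$$
At $\theta=100$, the order reaches its minimum of $20$, whereas the unrestricted formula is negative. Truncating that formula at zero therefore does not solve the constrained model.

### 5.3. A mean–CVaR objective

Let $\rho=\frac12\mathbb E+\frac12\mathrm{CVaR}_{1/2}$, $h=1$, $b=4$, and $\Xi=\mathbb R$, with observations $55$ and $100$. With $\delta=1/(2\lambda)$, Remark 1 gives three cells.

| Cell | Probability | $M_{ij}$ |
|---|---|---|
| $(1,1)$ | $1/4$ | $55+0.75\delta$ |
| $(1,2)$ | $1/2$ | $91+3\delta$ |
| $(2,2)$ | $1/4$ | $100+0.75\delta$ |

For $\delta>4$, the last two values are out of order, and the regression replaces both by $94+2.25\delta$. Since $\tau=0.8$ and $\mathbb ET^-_\lambda=66.25-0.625\delta$,
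$$\Psi=\frac{\theta^2}{2\delta}+\max\{33.75+1.375\delta,\ 27.75+2.875\delta\}.$$
The optimal order is
$$x^*=\begin{cases}100+1.5\,\theta/\sqrt{11},&\theta\le2\sqrt{11},\\103,&2\sqrt{11}\le\theta\le2\sqrt{23},\\94+4.5\,\theta/\sqrt{23},&\theta\ge2\sqrt{23}.\end{cases}$$
Unlike (20), it is not affine in the radius. It stays constant while the adversary transfers the larger risk weight from the overage side to the underage side.

## 6. Conclusions

We showed that the single-item Wasserstein robust newsvendor obeys a critical-fractile rule for every closed support, finite order $p$, and spectrum in $L^q$. In general, the rule requires an isotonic regression and a one-dimensional convex minimization, so it is not an elementary formula. For $p>1$ and $b\ge h$ on $[0,\infty)$ or $\mathbb R$, the regression reduces to concave envelopes.

For the expected cost and CVaR on $[0,\infty)$ with $p>1$, both steps have closed forms. This removes the two assumptions of the main theorem of Lee et al. (2021) and supplies the CVaR formula that their study left open. On $\mathbb R$, with $p>1$ and unequal costs, their constant correction extends to CVaR and to no other spectrum.

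The proofs use the ordering of scalar demand and the monotonicity of the spectrum. Several products sharing one transport budget, and nonconvex criteria such as Value-at-Risk, remain for further research.
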